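# Condensation of Reweighted Nadaraya-Watson Weights in Conformal Time-Series Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KOWCPI method of Lee, Xu and Xie builds prediction intervals from Reweighted Nadaraya-Watson (RNW) weights, and its coverage bounds involve the largest weight. We ask whether the weights always spread out as the sample grows, and show that they do not. For bounded, strongly mixing residuals and window length $w\ge2$, a bounded number of observations keeps an explicit positive fraction of the weight throughout a boundary layer of width proportional to the bandwidth $h$. In KOWCPI, a single observation does so. For $w=1$ the layer has width $h/\log(nh)$. Consequently, the integrated risk of the RNW estimator at its best bandwidth has exact order $n^{-1/(w+1)}$ for $w\ge2$ and $(n\log n)^{-1/2}$ for $w=1$. In every dimension this is slower than the plain Nadaraya-Watson estimator. We also find the leading term of the resulting undercoverage for uniform residuals, and give a modification that attains the rate $n^{-4/(w+4)}$.

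## 1 Introduction

Conformal methods for time series often replace the empirical quantile of past residuals by a weighted quantile. KOWCPI (Lee, Xu and Xie, 2025) takes its weights from the RNW estimator of Hall, Wolff and Yao (1999), applied to windows of $w$ consecutive residuals. This estimator multiplies kernel weights by empirical likelihood weights that balance the design around the query point. It is a genuine distribution function, and its bias has the order of the local linear bias, even near the boundary of the support (Cai, 2001, 2002).

Both coverage bounds for KOWCPI, Proposition 4.1 and Theorem 4.9 of Lee et al., contain the largest weight, which they call the *discrete gap*. They argue that it vanishes because the adjustment weights concentrate at $1/n$, and they leave the resulting rate open. At a fixed interior query this argument is correct. The actual query, however, is the latest window of residuals, and it visits the whole support. We therefore ask: *can a few observations keep a nonvanishing share of the weight, and if so, what does this cost?*

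They can, by a mechanism analogous to Bose-Einstein condensation. The empirical likelihood weights have a pole. When the pole is integrable, the bulk of the sample can correct only a limited imbalance. The remaining weight falls on the observations nearest to the pole.

The contributions are as follows.

- We locate the condensation and compute the condensed fraction. Near a boundary it occurs on the scale $h$ for $w\ge2$, and on the scale $h/\log(nh)$ for $w=1$. For Gaussian residuals and a fixed bandwidth it occurs if and only if $w\ge3$.
- We determine the exact orders of the averaged discrete gap and of the integrated risk. Reweighting worsens the global rate of the Nadaraya-Watson (NW) estimator, even in the classical case $w=1$.
- We show that KOWCPI intervals can collapse to a point, and we compute their marginal undercoverage for independent uniform residuals.
- We show that making the adjustment weights constant on orthants restores the rate $n^{-4/(w+4)}$, while keeping nonnegative weights and exact balance.

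### 1.1 Literature

**RNW estimation.** The estimator goes back to Hall and Presnell (1999) and Hall, Wolff and Yao (1999). For one covariate and strongly mixing data, Cai (2001, 2002) proved asymptotic normality at interior points and at boundary points $x=ch$ with $c$ fixed. Our results show that this boundary theory is not uniform in $c$ and does not extend to two covariates. Das and Politis (2017) note that the defining program typically has no solution at the boundary itself, and propose a monotone local linear alternative. The failure studied here is different: it occurs where the program is solvable with probability tending to one.

**Degenerate empirical likelihood.** Empirical likelihood is known to behave irregularly under misspecified constraints (Schennach, 2007). The closest work is Ghosh and Chaudhuri (2019). For independent data and one unbounded constraint, they show that the most extreme observation receives an exceptional weight, which still tends to zero. For two constraints they observe several large weights numerically and leave that case open. Like them, we use the spacing of the two most extreme observations in the scalar case. Our constraints are bounded and may be vector valued, our data are dependent, and the exceptional weight has a positive limit.

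**Maximum entropy.** At the population level, maximizing a logarithmic entropy under moment constraints can produce a singular component, depending on the dimension (Nityananda and Narayan, 1982; Borwein and Lewis, 1993). The population problem in Lemma A.2 is an instance of this known effect. What we add is its occurrence in kernel regression, its concentration on boundedly many observations, and the resulting rates.

## 2 Problem Setup

Let $\hat\varepsilon_t=Y_t-\hat f(X_t)$, $t\le T=n+w$, be the stationary residuals of a fixed predictor. Put
$$\tilde X_i=(\hat\varepsilon_{i+w-1},\dots,\hat\varepsilon_i),\qquad \tilde Y_i=\hat\varepsilon_{i+w}.$$
Write $g$ for the density of $\tilde X_i$, $g_1$ for that of one residual, and $F(y|x)$ for the conditional CDF of $\tilde Y_i$ given $\tilde X_i=x$.

A probability vector $(\widehat W_i(x))_{i\le n}$ defines $\widehat F(y|x)=\sum_i\widehat W_i(x)\mathbf 1(\tilde Y_i\le y)$, with quantiles $\widehat Q_\beta(x)=\inf\{y:\widehat F(y|x)\ge\beta\}$. The KOWCPI interval is
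$$\widehat C_T^\alpha=\hat f(X_{T+1})+\big[\widehat Q_{\beta^*}(x),\widehat Q_{1-\alpha+\beta^*}(x)\big]\quad\text{at }x=\tilde X_{n+1},$$
where $\beta^*\in[0,\alpha]$ minimizes the length. We study the discrete gap, the squared error and the coverage at a query $x$:
$$\Delta(x)=\max_i\widehat W_i(x),\qquad R(x)=\int\{\widehat F(y|x)-F(y|x)\}^2F(dy|x),$$
$$\Pi(x)=F(\widehat Q_{1-\alpha+\beta^*}(x)|x)-F(\widehat Q_{\beta^*}(x)|x).$$
The averaged gap and the integrated risk are
$$\bar\Delta=\int\mathbb E\Delta(x)\,g(x)\,dx,\qquad \bar R=\int\mathbb ER(x)\,g(x)\,dx.$$
Throughout, $w$ is fixed and $N=nh^w$.

## 3 Method

### 3.1 RNW weights

For a kernel $K$ and a query $x$, put
$$U_i=(\tilde X_i-x)/h,\qquad \psi(u)=(u_1,\dots,u_b)^\top K(u),\qquad b\in\{1,w\}.$$
The adjustment weights solve
$$\text{maximize }\sum_i\log p_i\quad\text{subject to}\quad \sum_ip_i=1,\quad\sum_ip_i\psi(U_i)=0,\tag{1}$$
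and $\widehat W_i\propto p_iK(U_i)$. The choice $b=w$ is constraint (5) of Lee et al. The choice $b=1$ is what their Lemma 3.1 and Algorithm 1 compute. We treat both. Plain NW has $p_i=1/n$.

Call (1) *feasible* if $0$ is interior to the convex hull of the $\psi(U_i)$. Lagrange multipliers then give
$$np_i=\frac1{H_{\hat\lambda}(U_i)}>0,\qquad \sum_i\frac{\psi(U_i)}{H_{\hat\lambda}(U_i)}=0,\qquad\text{where } H_\lambda=1+\lambda^\top\psi.\tag{2}$$
Whenever a weighting rule is undefined, any probability vector may be used instead. No result below depends on this choice.

Let $I=\{i:\|U_i\|\le1\}$. Our kernels vanish outside the unit ball, and $1/H_\lambda=1-\lambda^\top\psi/H_\lambda$. Hence (2) implies
$$\sum_{i\in I}\frac1{H_{\hat\lambda}(U_i)}=|I|.\tag{3}$$

### 3.2 Orthant weights

The *orthant weights* are obtained from (1) with $b=w$ and one more restriction: $p_i=p_j$ whenever $U_i$ and $U_j$ lie in the same orthant of the unit ball. This prevents the program from singling out an observation within an orthant.

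## 4 Theory

All proofs are in Appendix A.

**Assumption 4.1 (Dependence).** The residuals are stationary and strongly mixing, with coefficients $\alpha_{\rm mix}(\tau)=O(\tau^{-2-\delta})$ for some $\delta>0$. For each $m$, the joint densities of any $m$ distinct residuals have a common bound.

The mixing rate is that of Lee et al. We bound densities of distinct residuals because overlapping windows have no joint density.

**Assumption 4.2 (Kernel).** $K(u)=k(\|u\|^2)$ is a density. The function $k$ is Lipschitz and vanishes on $[1,\infty)$. On $[0,1)$ it is positive, smooth and log-concave, with $k'<0$.

This includes the radial Epanechnikov, biweight and triweight kernels.

**Assumption 4.3 (Bounded residuals).** The residuals lie in $[0,1]$, and $g$ is positive and Lipschitz on $[0,1]^w$. The function $F(y|x)$ is continuous in $y$ and twice continuously differentiable in $x$, with these derivatives bounded uniformly in $y$.

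Any other bounded interval reduces to $[0,1]$ by an affine map. A stationary Markov chain on $[0,1]$ with a smooth positive transition density satisfies Assumptions 4.1 and 4.3.

**Assumption 4.4 (Bandwidth).** The bandwidth is deterministic and does not depend on $x$. It satisfies $h\log n\to0$ and $N\to\infty$.

### 4.1 Condensation

**Definition 4.5.** The weights at $x=x_n$ *condense with fraction $\kappa$ on $J$ observations* if there is a random set $\mathcal J$ of at most $J$ indices such that, in probability,
$$\sum_{i\in\mathcal J}\widehat W_i\to\kappa,\qquad \sup_y\Big|\sum_{i\notin\mathcal J}\widehat W_i\mathbf 1(\tilde Y_i\le y)-(1-\kappa)F(y|x)\Big|\to0.$$

Since $F(\cdot|x)$ is continuous, the remaining weights are uniformly $o_p(1)$. Thus
$$\kappa/J-o_p(1)\le\Delta(x)\le\kappa+o_p(1).\tag{4}$$
Fraction $0$ means that $\widehat F$ is consistent in the supremum norm. A positive fraction means that it is not.

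The function $\phi(r)=rk(r^2)$ satisfies $(\log\phi)''<0$ on $(0,1)$, so it has a unique maximizer $r_*$. For $c>0$ define
$$D_c=\{u:\|u\|\le1,\ u_1\ge-c\},\quad r_c=\min(c,r_*),\quad m_c=\phi(r_c),\quad u_c=-r_ce_1,$$
where $e_1$ is the first basis vector. The function
$$H^c(u)=1+u_1K(u)/m_c$$
is nonnegative on $D_c$ and vanishes there only at $u_c$. It represents the strongest tilt that keeps the weights positive. Put
$$a(c)=|D_c|-\int_{D_c}\frac{du}{H^c(u)}\in[-\infty,\infty).$$
In view of (3), a positive $a(c)$ is mass that the bulk of the sample cannot absorb. Define
$$\kappa(c)=\frac{a(c)K(u_c)}{a(c)K(u_c)+\int_{D_c}K/H^c}\quad\text{if }a(c)>0,\qquad \kappa(c)=0\quad\text{otherwise}.$$

**Theorem 4.6 (Condensation for $w\ge2$).** *Let Assumptions 4.1–4.4 hold and $w\ge2$. Let $x^0_1=0$, and let $x^0_2,\dots,x^0_w\in(0,1)$ be distinct. Fix $c>0$ with $c\ne r_*$.*

*The RNW weights at $x=x^0+che_1$ condense with fraction $\kappa(c)$ on $J$ observations, where $J=1$ if $b=1$ and $J=12w(w+1)$ if $b=w$. If $a(c)<0$, then $\Delta(x)=O_p(1/N)$. Moreover, $\kappa(c)\to1$ as $c\downarrow0$.*

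For small $c$, almost all the weight thus sits on a few observations, although order $N$ observations lie on each side of the query.

For $w=1$, the Lipschitz function $H^c$ has a zero, so $a(c)=-\infty$. This agrees with Cai's theorem. For small $c$ the divergence is only logarithmic, and condensation returns on a slightly smaller scale.

**Theorem 4.7 (Condensation for $w=1$).** *Let Assumptions 4.1–4.4 hold and $w=1$. For each $t>0$, the RNW weights at $x=th/\log N$ condense with fraction $(1-t)_+$ on one observation.*

When the bandwidth does not shrink, no boundary is needed.

**Theorem 4.8 (Gaussian residuals).** *Let the residuals be a centered Gaussian sequence, let Assumptions 4.1 and 4.2 hold, and fix $h>0$. If $w\le2$, then $\Delta(x)=O_p(1/n)$ for every $x$, and $\bar\Delta\to0$. If $w\ge3$, then for almost every $z\in\mathbb R^w$ and all $s\ge s_0(z)$, the gap $\Delta(sz)$ is bounded away from zero in probability, and $\liminf\bar\Delta>0$.*

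### 4.2 Discrete gap and integrated risk

Let $\omega_n=h$ if $w\ge2$, and $\omega_n=h/\log N$ if $w=1$.

**Theorem 4.9 (Exact orders).** *Under Assumptions 4.1–4.4, the RNW weights satisfy $N\Delta(x)\to K(0)/g(x)$ in probability at each fixed $x\in(0,1)^w$. However,*
$$\bar\Delta\asymp\bar R\asymp\omega_n+\frac1{nh^w}.$$
*If $b=1$, then*
$$\bar\Delta=\{g_1(0)+g_1(1)+o(1)\}\,\bar\kappa\,\omega_n+O(1/N),$$
*where $\bar\kappa=\int_0^1\kappa(c)\,dc>0$ for $w\ge2$, and $\bar\kappa=1/2$ for $w=1$.*

**Proposition 4.10 (Plain and orthant weights).** *Under Assumptions 4.1–4.4, plain NW has $\bar R=O(h^3+1/N)$. The orthant weights have $\bar\Delta=O(1/N)$ and $\bar R=O(h^4+1/N)$.*

The NW bound is the classical one and is included for comparison. Optimizing over the bandwidths allowed by Assumption 4.4 gives the following.

| Weights | Bandwidth | Integrated risk |
|---|---|---|
| RNW, $w=1$ | $(\log n/n)^{1/2}$ | $\asymp(n\log n)^{-1/2}$ |
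| RNW, $w\ge2$ | $n^{-1/(w+1)}$ | $\asymp n^{-1/(w+1)}$ |
| Plain NW | $n^{-1/(w+3)}$ | $O(n^{-3/(w+3)})$ |
| Orthant | $n^{-1/(w+4)}$ | $O(n^{-4/(w+4)})$ |

The last entry is the classical optimal rate for twice differentiable regression functions (Stone, 1982). Thus neither nonnegativity nor exact balance causes the loss. It comes from the way (1) distributes the weight.

### 4.3 Coverage

Here $b=1$, as in the KOWCPI algorithm.

**Corollary 4.11 (Collapse of the interval).** *If the fraction in Theorem 4.6 or 4.7 exceeds $1-\alpha$, then with probability tending to one the interval at $x$ is a single point and $\Pi(x)=0$. This holds for all small $c$ when $w\ge2$, and for $t<\alpha$ when $w=1$.*

The next result concerns the actual forecast, made at the random query $\tilde X_{n+1}$. It uses the bandwidth order that Lee et al. identify as optimal.

**Theorem 4.12 (Marginal undercoverage).** *Let the residuals be independent and uniform on $[0,1]$, let Assumption 4.2 hold, and let $h\asymp n^{-1/(w+4)}$. Then*
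$$\mathbb P(Y_{T+1}\in\widehat C^\alpha_T)=1-\alpha-\{2\Gamma_w+o(1)\}\,\omega_n,$$
*where*
$$\Gamma_1=\alpha\log\frac1\alpha,\qquad \Gamma_w=\int_0^1\min\Big\{1-\alpha,\frac{\alpha\kappa(c)}{1-\kappa(c)}\Big\}dc>0\quad(w\ge2).$$

At this bandwidth the pointwise bound of Lee et al. has order $h^2$. That bound concerns a fixed interior query, so there is no contradiction, but it cannot be averaged over queries. On the same data, unweighted split conformal prediction has coverage error $O(1/n)$.

## 5 Conclusion

We have shown that RNW weights condense near a boundary in every dimension. The condensate determines the averaged discrete gap and the best integrated risk, and it produces a marginal coverage error much larger than the pointwise theory suggests. Orthant weights restore the classical rate for the risk.

Our results are asymptotic and concern radial kernels and a single bandwidth. The bound on $J$ for $b=w$ is not claimed to be sharp. The orthant rule needs data in $2^w$ cells, so other remedies may be preferable for long windows. Growing windows and data-driven bandwidths remain to be studied.

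## References

- Borwein, J. M. and Lewis, A. S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM J. Optim.* 3.
- Cai, Z. (2001). Weighted Nadaraya-Watson regression estimation. *Statist. Probab. Lett.* 51.
- Cai, Z. (2002). Regression quantiles for time series. *Econometric Theory* 18.
- Das, S. and Politis, D. N. (2017). Nonparametric estimation of the conditional distribution at regression boundary points. arXiv:1704.00674.
- Ghosh, S. and Chaudhuri, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.
- Hall, P. and Presnell, B. (1999). Intentionally biased bootstrap methods. *J. R. Stat. Soc. B* 61.
- Hall, P., Wolff, R. C. L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. *J. Amer. Statist. Assoc.* 94.
- Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff.
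- Lee, J., Xu, C. and Xie, Y. (2025). Kernel-based optimally weighted conformal time-series prediction. *ICLR*. arXiv:2405.16828.
- Nityananda, R. and Narayan, R. (1982). Maximum entropy image reconstruction: a practical non-information-theoretic approach. *J. Astrophys. Astron.* 3.
- Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18.
- Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Ann. Statist.* 35.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. *Theory Probab. Appl.* 4.

## A Proofs

The constant $C$ may change from line to line, and "whp" means with probability tending to one. We write
$$S(u)=u_1K(u),\qquad L=\log N,\qquad \zeta_i=\mathbf 1(\tilde Y_i\le y)-F(y|\tilde X_i).$$
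Note that $\max|S|=m_1$ and $\mathbb E(\zeta_i|\tilde X_i)=0$.

We use two published inequalities for variables bounded by one in modulus that depend on successive time blocks at distance at least $\tau$.

- Two real variables have covariance at most $4\alpha_{\rm mix}(\tau)$ in modulus (Ibragimov and Linnik, 1971, Theorem 17.2.1).
- For $m$ complex variables, $|\mathbb E\prod V_j-\prod\mathbb EV_j|\le16m\,\alpha_{\rm mix}(\tau)$ (Volkonskii and Rozanov, 1959).

### A.1 Preliminary bounds

Let $d_\infty=\sup_y|\widehat F(y|x)-F(y|x)|$. For continuous $F(\cdot|x)$,
$$\Delta\le2d_\infty,\qquad|\Pi-(1-\alpha)|\le2d_\infty,\qquad d_\infty^3\le3R.\tag{A.1}$$
The first bound holds because $\widehat F$ has a jump of at least $\Delta$. The second follows from $\widehat F(\widehat Q_\beta-)\le\beta\le\widehat F(\widehat Q_\beta)$. For the third, if $\widehat F(y_0)-F(y_0)=d>0$, then $\widehat F(y)-F(y)\ge d-\{F(y)-F(y_0)\}$ for $y\ge y_0$, so $R\ge d^3/3$. Negative deviations are symmetric.

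Call a set $A$ *separated* if the $w$ coordinate projections of $x+hA$ are pairwise disjoint. Two overlapping windows share a residual in different positions, so they cannot both lie in $x+hA$.

**Lemma A.1.** *Let Assumption 4.1 hold and let $A$ be a Borel subset of the unit ball.*

*(i) If $|f(u,y)|\le\mathbf 1_A(u)$, then $\operatorname{Var}\sum_if(U_i,\tilde Y_i)\le CN|A|$. For a sum over any $n'$ indices, $N$ may be replaced by $n'h^w$.*

*(ii) If $A$ is separated and $B\subset A^m$, the expected number of ordered tuples of distinct indices with $(U_{i_1},\dots,U_{i_m})\in B$ is at most $C_mN^m|B|$.*

*Proof.* Let $p=h^w|A|$. Covariances at lags $\tau<w$ are at most $Cp$ in modulus. At larger lags the windows are disjoint, so the density and mixing bounds give $C\min(p^2,\tau^{-2-\delta})$. The sum of these terms is $O(p)$, and is $o(p)$ as $p\to0$. This proves (i). In (ii) only disjoint windows contribute, and their joint density is bounded. ∎

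### A.2 The limit of the weights

We treat two settings together.

- **(B)** The setting of Theorem 4.6, with $D=D_c$ and $\rho\equiv g(x^0)$.
- **(G)** The setting of Theorem 4.8 with $x$ fixed, $D$ the unit ball and $\rho(u)=g(x+hu)$.

In both, $\mu_n=N^{-1}\sum_{i\in I}\delta_{U_i}$ is eventually supported on $D$. By Lemma A.1(i) it converges weakly in probability to $\rho\,du$. Since $\psi(D)$ contains a neighborhood of $0$, (1) is feasible whp. Put $\nu_n=\mu_n/H_{\hat\lambda}$, so that
$$\widehat W_i=\frac{K(U_i)}{NH_{\hat\lambda}(U_i)\int K\,d\nu_n}.\tag{A.2}$$

**Lemma A.2.** *In probability, $\hat\lambda\to\lambda$ and $\nu_n\to\nu=(\rho/H_\lambda)\,du+a_*\delta_{u^*}$ weakly, with deterministic limits. The function $H_\lambda$ is nonnegative on $D$ and has at most one zero $u^*$. If it has none, $a_*=0$.*

*In (B), $a_*=g(x^0)a(c)_+$. Moreover, $H_\lambda=H^c$ if $a(c)>0$, and $H_\lambda$ has no zero if $a(c)<0$.*

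*Proof.* From any subsequence, pass to one along which $\mu_n$ converges almost surely. The $U_i$ then become dense in $D$, so $H_{\hat\lambda}(U_i)>0$ keeps $\hat\lambda$ bounded. By (3), $\nu_n(D)=\mu_n(D)$. Thus limit points exist, and each satisfies
$$H_\lambda\ge0\text{ on }D,\qquad H_\lambda\,\nu=\rho\,du,\qquad\int\psi\,d\nu=0.\tag{A.3}$$
It suffices to show that (A.3) has only one solution, of the stated form.

For any solution, $H_\lambda>0$ almost everywhere, and $\nu$ is $(\rho/H_\lambda)\,du$ plus a measure on the zeros of $H_\lambda$. If $(\lambda',\nu')$ is another solution, then
$$\int\frac{H_{\lambda'}}{H_\lambda}\rho\le\int H_{\lambda'}\,d\nu=\nu(D)=\int H_\lambda\,d\nu=\int\rho.$$
The same holds with the roles exchanged. Since $t+1/t>2$ for positive $t\ne1$, we get $H_\lambda=H_{\lambda'}$ almost everywhere, so $\lambda=\lambda'$.

In (G), if $\lambda\ne0$, the only minimizer of $H_\lambda$ is $-r_*\lambda/\|\lambda\|$, where $\lambda$ is padded with zeros if $b=1$. The possible atom is then fixed by $\nu(D)=\int\rho$.

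In (B), uniqueness and reflection symmetry give $H_\lambda=1+\ell S$ for some $\ell\in\mathbb R$. If $\ell<0$, then $S>0$ at any zero of $H_\lambda$, so
$$\int S\,d\nu\ge\int\frac{S\rho}{1+\ell S}>\int S\rho\ge0,$$
contradicting (A.3). Thus $0\le\ell\le1/m_c$. A zero exists only if $\ell=1/m_c$, and it is then $u_c$.

The function $\Phi(\ell)=\int_{D_c}S/(1+\ell S)$ is strictly decreasing, with $\Phi(1/m_c)=m_ca(c)$. The last condition in (A.3) reads $g(x^0)\Phi(\ell)=m_ca_*$. If $a(c)>0$, it forces $a_*>0$, hence $\ell=1/m_c$ and $a_*=g(x^0)a(c)$. If $a(c)\le0$, it forces $a_*=0$. If $a(c)<0$, it also excludes $\ell=1/m_c$. ∎

### A.3 The number of observations in the condensate

An atom of $\nu$ could be shared among a growing number of observations. The next two lemmas exclude this.

**Lemma A.3.** *Suppose $H_\lambda$ has a zero $u^*$. Let $\gamma=(w+1)/2$ in (B) with $c<r_*$, and $\gamma=w/2$ otherwise. There are $t_0>0$ and a neighborhood $\Lambda$ of $\lambda$ such that, for $\lambda'\in\Lambda$ and $0\le s<t\le t_0$,*
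$$\big|\{u\in D:s\le H_{\lambda'}(u)-\min_DH_{\lambda'}\le t\}\big|\le C(t-s)t^{\gamma-1}.$$
*For $s=0$ this volume is at least $t^\gamma/C$. Moreover, $\gamma\ge3/2$.*

*Proof.* For small $\Lambda$ and $t_0$, the set lies in any prescribed neighborhood of $u^*$. At $u_c$ we have $\partial_1S=\phi'(r_c)$. The Hessian of $S$ there is diagonal, with first entry $-\phi''(r_c)$ and other entries $-2r_ck'(r_c^2)>0$.

In (G), and in (B) with $c>r_*$, the point $u^*$ is interior to $D$. Up to a rotation, $H_{\lambda'}-\min H_{\lambda'}=\|\lambda'\|(S+m_1)$. The minimum of $S$ is nondegenerate, so by the Morse lemma the volume is of order $t^{w/2}-s^{w/2}$.

In (B) with $c<r_*$, write $u=(u_1,v)$. Near $u_c$, uniformly over $\Lambda$, we have $1/C\le\partial_1H_{\lambda'}\le C$, and $v\mapsto H_{\lambda'}(-c,v)$ is strongly convex with an interior minimum. Each section of the set in the direction $u_1$ therefore has length at most $C(t-s)$. It is empty unless $v$ lies in a ball of radius $C\sqrt t$. This gives the upper bound. For $s=0$, Taylor's formula shows that the set contains a box with one side $t/C$ and $w-1$ sides $\sqrt t/C$.

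It follows that $1/H_\lambda$ is integrable exactly when $\gamma>1$. Since $\nu$ is finite and $2\gamma$ is an integer, $\gamma\ge3/2$. ∎

**Lemma A.4.** *Suppose $a_*>0$ and $D$ is separated for large $n$. With $J$ as in Theorem 4.6, let $\mathcal J$ index the $J$ smallest values of $H_{\hat\lambda}(U_i)$. After these atoms are removed, $\nu_n$ converges weakly in probability to $(\rho/H_\lambda)\,du$.*

*Proof.* Let $\eta=1/(3w)$, $\sigma=\eta/4$ and $J_0=(b+1)/\sigma=12w(b+1)$. Write $\hat H_{(1)}\le\hat H_{(2)}\le\cdots$ for the ordered values of $H_{\hat\lambda}(U_i)$.

*Step 1: a lower bound on $H_{\hat\lambda}$.* Cover the convex body $D$ by $O(N^{1/3})$ subsets of diameter $O(N^{-\eta})$ and volume at least $N^{-1/3}/C$. By Lemma A.1(i) and Chebyshev's inequality, each contains no $U_i$ with probability $O(N^{-2/3})$. So whp all are occupied. Since $H_{\hat\lambda}(U_i)>0$ and $\psi$ is Lipschitz, whp
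$$\min_DH_{\hat\lambda}\ge-CN^{-\eta}.\tag{A.4}$$

*Step 2: counts near the pole.* Fix a small dyadic $t_1$ and a large constant $C_1$. For each dyadic $t\in[1/N,t_1]$, take a $t$-net of $\Lambda$ of size $O(t^{-b})$. Keep only the net points $\lambda'$ with $\min_DH_{\lambda'}\ge-C_1t^\eta$. By Lemma A.3, the set $A_{\lambda',t}=\{u\in D:|H_{\lambda'}(u)|\le C_1t\}$ has volume at most
$$Ct\cdot t^{\eta(\gamma-1)}\le Ct^{1+2\sigma}.$$
Let $Z$ count the $U_i$ in this set. Markov's inequality for the $J_0$-th factorial moment and Lemma A.1(ii) give
$$\mathbb P(Z\ge J_0+Nt^{1+\sigma})\le C\,\frac{(Nt^{1+2\sigma})^{J_0}}{(Nt^{1+\sigma})^{J_0}}=Ct^{b+1}.$$
The sum over all net points and dyadic $t$ is at most $Ct_1$.

On the event (A.4), a net point within distance $t$ of $\hat\lambda$ has been kept, because $N^{-\eta}\le t^\eta$. Its set $A_{\lambda',t}$ contains $\{0<H_{\hat\lambda}\le t\}$. Hence, with probability at least $1-Ct_1-o(1)$,
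$$\#\{i:H_{\hat\lambda}(U_i)\le t\}\le J_0+CNt^{1+\sigma}\qquad\text{for all }t\in[1/N,t_1].$$
Taking $t=1/N$ shows that $\hat H_{(J_0+1)}>1/N$ for large $n$. Whenever $j\ge1$ and $\hat H_{(J_0+j)}\le t_1$, we therefore have $\hat H_{(J_0+j)}\ge\{j/(CN)\}^{1/(1+\sigma)}$. Consequently,
$$\frac1N\sum_{j>J_0}\frac{\mathbf 1(\hat H_{(j)}\le t_1)}{\hat H_{(j)}}\le\frac1N\sum_{j\le CNt_1^{1+\sigma}}\Big(\frac{CN}j\Big)^{1/(1+\sigma)}\le Ct_1^\sigma.$$
The set $\{H_{\hat\lambda}\le t_1\}$ whp contains a fixed neighborhood of $u^*$ in $D$. Also, the $J_0$ removed points tend to $u^*$, so the limit is unchanged away from $u^*$. Letting $t_1\downarrow0$ proves the claim with $J_0$ in place of $J$. This settles $b=w$.

*Step 3: $b=1$.* It remains to show that $N\hat H_{(2)}\to\infty$ in probability, for then atoms $2,\dots,J_0$ are negligible. Fix $M,M'>0$ and let $t=(M/N)^{1/\gamma}$. By Lemmas A.1(i) and A.3, the set $\{H_\lambda\le t\}$ contains at least two observations with probability at least $1-C/M$. By Lemmas A.1(ii) and A.3, the expected number of pairs in it whose $H_\lambda$-values differ by at most $M'/N$ is at most
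$$CN^2\,t^\gamma\,(M'/N)\,t^{\gamma-1}=CMM't^{\gamma-1}\to0.$$
So $N$ times the gap between the two smallest $H_\lambda$-values tends to infinity in probability. Whp, $\hat H_{(2)}-\hat H_{(1)}$ equals that gap times $\hat\lambda/\lambda$, and $\hat\lambda/\lambda\to1$. Since $\hat H_{(1)}>0$, the claim follows. ∎

**Proof of Theorem 4.6.** The coordinates of $x^0$ are distinct, so $D$ is separated for large $n$. Take $\mathcal J$ from Lemma A.4 if $a(c)>0$, and $\mathcal J=\emptyset$ otherwise. In both cases the remaining part of $\nu_n$ converges to $(\rho/H_\lambda)\,du$. By (A.2) and Lemma A.2, $\sum_{i\in\mathcal J}\widehat W_i\to\kappa(c)$.

For fixed $y$, Lemma A.1(i) gives
$$N^{-1}\sum_{i\in I}\mathbf 1(\tilde Y_i\le y)\delta_{U_i}\to F(y|x^0)\rho\,du.$$
Outside any neighborhood of $u_c$, $1/H_{\hat\lambda}\to1/H_\lambda$ uniformly. A small neighborhood carries little of the remaining mass. Hence
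$$\sum_{i\notin\mathcal J}\widehat W_i\mathbf 1(\tilde Y_i\le y)\to\{1-\kappa(c)\}F(y|x^0).$$
Monotonicity and continuity make this uniform in $y$, and $F(\cdot|x)-F(\cdot|x^0)=O(h)$. If $a(c)<0$, then $H_{\hat\lambda}$ is whp bounded away from zero, so (A.2) gives $\Delta=O_p(1/N)$.

Finally, let $c\le r_*/2$ and $u=(-cs,v)\in D_c$ with $0\le s\le1$. Then
$$H^c(u)=1-\frac{\phi(cs)}{\phi(c)}+s\,\frac{k(c^2s^2)-k(c^2s^2+\|v\|^2)}{k(c^2)}\ge\frac{1-s+s\|v\|^2}C\ge\frac{1-s+\|v\|^2}{2C}.$$
Since $w\ge2$, the reciprocal of the right side is integrable in $(s,v)$. So the integral of $1/H^c$ over $\{u_1\le0\}\cap D_c$ is $O(c)$. On $\{u_1>0\}$, $1/H^c\to0$ boundedly almost everywhere. Thus $\int_{D_c}1/H^c\to0$, while $|D_c|$ stays bounded away from zero. Therefore $\kappa(c)\to1$. ∎

**Proof of Theorem 4.8.** If $w\le2$, Lemma A.3 excludes a zero of $H_\lambda$. Then (A.2) gives $\Delta(x)=O_p(1/n)$, and bounded convergence gives $\bar\Delta\to0$.

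Let $w\ge3$, and let $\Sigma$ be the covariance matrix of a window. For $x=sz$, the ratio $\rho(u)/g(x)$ is within constant factors of $e^{s\theta^\top u}$, where $\theta=-h\Sigma^{-1}z$. For almost every $z$, the coordinates of $z$ are distinct and $\theta_1\ne0$. Suppose $\theta_1>0$; the other case is symmetric.

If $a_*=0$, then $\int S\rho/H_\lambda=0$. Nonnegativity of $H_\lambda$ forces $\|\lambda\|\le1/m_1$, so $H_\lambda\le2$. By convexity in $\lambda$ and rotation invariance, $\int_D1/H_\lambda\le\int_D1/H^1$. The latter is finite because the zero of $H^1$ is nondegenerate and $w\ge3$.

Let $\theta'=\|(\theta_2,\dots,\theta_w)\|<\|\theta\|$. On $\{u_1\le0\}$ we have $\theta^\top u\le\theta'$, so the negative part of $\int S\rho/H_\lambda$ is at most $Cg(x)e^{s\theta'}$. On some small closed ball in $\{u_1>0,\|u\|<1\}$ we have $\theta^\top u\ge\theta'+\epsilon$ with $\epsilon>0$. So the positive part is at least $g(x)e^{s(\theta'+\epsilon)}/C$.

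For large $s$ these parts cannot be equal, and hence $a_*>0$. For large $s$, $D$ is also separated. Lemma A.4 gives
$$\Delta(sz)\ge\frac{a_*K(u^*)}{J\int K\,d\nu}-o_p(1),$$
and Fatou's lemma gives $\liminf\bar\Delta>0$. ∎

### A.4 Windows of length one

Let $w=1$ and $x=ch$ with $c\le1$. By Lemma A.1(i), (1) is feasible outside an event of probability $C/(Nc)$. Write $\lambda=(1-\epsilon)/m_c$ and
$$q_i(\epsilon)=\frac1{H_\lambda(U_i)}=\frac1{\epsilon+(1-\epsilon)H^c(U_i)}.$$
Let $\hat\epsilon$ correspond to $\hat\lambda$, and put $\hat q_i=q_i(\hat\epsilon)$. We have $\sum_{i\in I}(1-q_i)=\lambda\sum_iS(U_i)/H_\lambda(U_i)$. The last sum is strictly decreasing in $\lambda$ and vanishes at $\hat\lambda$. Thus, for $0<\epsilon<1$,
$$\hat\epsilon<\epsilon\iff\sum_{i\in I}q_i(\epsilon)<|I|.\tag{A.5}$$

**Proof of Theorem 4.7.** Here $c=t/L$ and $|I|/N\to g(0)$. Let $I^-=\{i:U_i<0\}$ and $Z_i=H^c(U_i)$. On $[-c,0]$ the function $H^c$ increases from $0$ to $1$, with derivative $(1+o(1))/c$. So the $Z_i$, $i\in I^-$, have intensity $(1+o(1))Ncg(0)$ on $[0,1]$.

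We claim that for $0<s\le1$ and $y\le\infty$,
$$\frac1N\sum_{i\in I^-}q_i(N^{-s})\mathbf 1(\tilde Y_i\le y)\to g(0)\,ts\,F(y|0)\quad\text{in probability}.\tag{A.6}$$
The mean converges because $\int_0^1\{\epsilon+(1-\epsilon)z\}^{-1}dz=\log(1/\epsilon)/(1-\epsilon)$. For the fluctuations, write $q_i=\int_0^N\mathbf 1(q_i>v)\,dv$. Since $q_i\le1/Z_i$, the condition $q_i>v$ confines $U_i$ to a set of length at most $Cc/v$. By Lemma A.1(i) and Minkowski's inequality, the standard deviation is at most $CN^{-1/2}\int_0^N\sqrt{c/v}\,dv=O(\sqrt c)$. This proves (A.6).

For $i\in I\setminus I^-$ and all $\epsilon\le1/2$, we have $q_i(\epsilon)\le\{1+S(U_i)/(2m_c)\}^{-1}$. These bounds sum to $o_p(N)$, because $m_c\to0$. By (A.5) and (A.6), whp $\hat\epsilon<N^{-s}$ whenever $0<s\le1$ and $ts<1$. Then (3) gives
$$\frac1N\sum_{i\in I^-}\hat q_i\to g(0),\qquad \widehat W_i=\frac{1+o_p(1)}{Ng(0)}\,\hat q_i\quad\text{uniformly on }I^-.$$
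The other weights sum to $o_p(1)$. Also, $\hat q_i\ge q_i(N^{-s})$ on $I^-$.

*Case $t\ge1$.* For $s<1/t$, we get $N^{-1}\sum_{I^-}|\hat q_i-q_i(N^{-s})|\to g(0)(1-ts)$. Letting $s\uparrow1/t$ in (A.6) shows that $\widehat F(y|x)\to F(y|0)$.

*Case $t<1$.* Take $s=1$. Let $Z_{(1)}<Z_{(2)}$ be the two smallest $Z_i$, and let $i^*$ index the first. Lemma A.1(i) gives $NcZ_{(2)}=O_p(1)$. Lemma A.1(ii), with $m=1$ and $m=2$, then shows that $1/Z_{(1)}$ and $1/(Z_{(2)}-Z_{(1)})$ are $O_p(Nc)$. Since $\hat q_{i^*}>0$ and $\hat\epsilon<1/N$, every other $i\in I^-$ satisfies
$$(1-1/N)(Z_i-Z_{(1)})\le\frac1{\hat q_i}\le\frac1{q_i(1/N)}\le Z_i+\frac1N.$$

Fix $M$. There are $O_p(1)$ indices with $Z_i\le M/(Nc)$. They contribute $O_p(c)$ to $N^{-1}\sum q_i(1/N)$. Apart from $i^*$, they also contribute $O_p(c)$ to $N^{-1}\sum\hat q_i$. On the event $NcZ_{(1)}<M$, the remaining indices in $I^-$ satisfy
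$$1\le\frac{\hat q_i}{q_i(1/N)}\le\frac{1+c/M}{(1-1/N)(1-NcZ_{(1)}/M)}.$$
Letting $n\to\infty$ and then $M\to\infty$, (A.6) yields $\sum_{i\ne i^*}\widehat W_i\mathbf 1(\tilde Y_i\le y)\to tF(y|0)$. Taking $y=\infty$ gives $\widehat W_{i^*}\to1-t$.

In both cases, uniformity in $y$ follows from monotonicity and continuity. ∎

**Lemma A.5.** *Let Assumptions 4.1–4.4 hold and $w=1$. There is $t_*\ge1$ such that $\mathbb E\Delta(x)+\mathbb ER(x)\le C(h+N^{-1/5})$ uniformly for $t_*h/L\le x\le h$.*

*Proof.* Let $\epsilon=N^{-1/8}$. On $[u_c,0]$ we have $H^c(u)\le C(u-u_c)/r_c$. Hence
$$\mathbb E\frac1N\sum_{i\in I}q_i(\epsilon)\ge\frac{r_c\log(1/\epsilon)}C\ge\frac{cL}{C'}.$$
For large $t_*$ this exceeds $\mathbb E|I|/N+1$. The variances of these two averages are $O(N^{-1}\epsilon^{-2})$. By (A.5), outside an event of probability $CN^{-3/4}$,
$$\hat\lambda\le\lambda_+:=(1-\epsilon)/m_c\le CL.$$

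Let $\lambda_-=-1/(2m_1)$. Since $S/H_{\lambda_-}=S+|\lambda_-|S^2/H_{\lambda_-}$ and $\int_{D_c}S\ge0$, the mean of $N^{-1}\sum_iS(U_i)/H_{\lambda_-}(U_i)$ is at least $1/C-Ch$. Hence $\hat\lambda\ge\lambda_-$ outside a further event of probability $C/N$. We may likewise assume $N^{-1}\sum_iK(U_i)\ge1/C$.

For $\lambda\in[\lambda_-,\lambda_+]$ we have $\epsilon\le H_\lambda\le CL$ on $D_c$. Thus $N^{-1}\sum_iK(U_i)\hat q_i\ge1/(CL)$ and $\Delta\le CL/(N\epsilon)$. The centered process $G(\lambda)=N^{-1}\sum_iK(U_i)\zeta_i/H_\lambda(U_i)$ satisfies, by Lemma A.1(i),
$$\mathbb E\sup_{[\lambda_-,\lambda_+]}|G|\le\mathbb E|G(0)|+\int_{\lambda_-}^{\lambda_+}\mathbb E|G'|\le CL\epsilon^{-2}N^{-1/2}.$$
Also, $|F(y|\tilde X_i)-F(y|x)|\le Ch$ for $i\in I$. Therefore $\mathbb E|\widehat F(y|x)-F(y|x)|\le C(h+L^2N^{-1/4})$ uniformly in $y$. Since $|\widehat F-F|\le1$, this also bounds $\mathbb ER(x)$. ∎

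### A.5 Integrated rates

Let $\mathcal R=\{x\in[0,1]^w:h\le x_j\le1-h\text{ for all }j\le b\}$. Write $\bar K=N^{-1}\sum_iK(U_i)$ and $\bar\psi=N^{-1}\sum_i\psi(U_i)$.

For every $x\in[0,1]^w$ and $h\le1/2$, the set $D(x)=\{u:\|u\|\le1,\ x+hu\in[0,1]^w\}$ contains an orthant of the ball. Hence $\bar K\ge1/C$ outside an event of probability $C/N$. The plain NW error is $\sum_iK(U_i)\zeta_i/(N\bar K)+O(h)$. By Lemma A.1(i), uniformly in $x$,
$$\mathbb ER^{\rm NW}(x)\le C(h^2+1/N).\tag{A.7}$$

**Lemma A.6.** *Under Assumptions 4.1–4.4, uniformly over $x\in\mathcal R$, we have $\mathbb E\|\bar\psi\|^2\le C(h^2+1/N)$. Outside an event of probability $C/N$, (1) is feasible and*
$$\|\hat\lambda\|\le C\|\bar\psi\|,\qquad \widehat W_i=\frac{K(U_i)}{N\bar K}\{1+O(\|\bar\psi\|)\}\le\frac CN.$$
*Consequently, $\mathbb E\Delta(x)\le C/N$ and $\mathbb ER(x)\le C(h^2+1/N)$.*

*Proof.* We follow Owen's (1990) bound on the multiplier. The set $D(x)$ is symmetric in its first $b$ coordinates and $g$ is Lipschitz, so $\mathbb E\bar\psi=O(h)$. Lemma A.1(i) gives the first claim.

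Let $M=\sup\|\psi\|$ and $V=N^{-1}\sum_i\psi(U_i)\psi(U_i)^\top$. For some $c_0>0$, outside an event of probability $C/N$, the eigenvalues of $V$ are at least $c_0$, and $\|\bar\psi\|$ is below any prescribed constant.

If a unit vector $\theta$ had $\theta^\top\psi(U_i)\ge0$ for all $i$, then $c_0\le\theta^\top V\theta\le M\|\bar\psi\|$, which is false. So (1) is feasible. By (2),
$$\hat\lambda^\top\bar\psi=\frac1N\sum_i\frac{\{\hat\lambda^\top\psi(U_i)\}^2}{H_{\hat\lambda}(U_i)}\ge\frac{c_0\|\hat\lambda\|^2}{1+M\|\hat\lambda\|}.$$
Once $M\|\bar\psi\|\le c_0/2$, this gives $\|\hat\lambda\|\le2\|\bar\psi\|/c_0$. The formula for the weights follows. In particular $\widehat F$ is within $C\|\bar\psi\|$ of the NW estimate, and (A.7) finishes the proof. ∎

**Proof of Theorem 4.9.** At a fixed interior point, $\bar K\to g(x)$ and $\max_iK(U_i)\to K(0)$. Lemma A.6 gives the first claim.

*Upper bounds.* Lemma A.6 covers $\mathcal R$, and $h^2=o(\omega_n)$ by Assumption 4.4. Both $\Delta$ and $R$ are at most one. For $w\ge2$, the complement of $\mathcal R$ has volume $O(h)$. For $w=1$, the interval $[0,t_*h/L]$ has length $O(\omega_n)$, and $[t_*h/L,h]$ contributes $o(\omega_n)$ by Lemma A.5. The other end is handled by the reflection $\hat\varepsilon\mapsto1-\hat\varepsilon$.

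*The term $\omega_n$.* Substitute $x_1=ch$ if $w\ge2$, and $x=th/L$ if $w=1$. Theorems 4.6 and 4.7 apply at almost every rescaled point. By (4), the inequality $R\ge\Delta^3/24$ from (A.1), and Fatou's lemma, both $\bar\Delta$ and $\bar R$ are at least $\omega_n/C$.

If $b=1$, the complement of $\mathcal R$ consists of the two layers at $x_1=0$ and $x_1=1$. There $\Delta$ converges to the condensed fraction. Bounded convergence, together with Lemma A.5 when $w=1$, gives the stated constant.

*The term $1/N$.* When (1) is feasible, $\Delta\ge1/|I|$, and $\mathbb E|I|\le CN$. With Lemma A.6 this gives $\bar\Delta\ge1/(CN)$.

Suppose that $\bar R/(\omega_n+1/N)\to0$ along a subsequence. Since $\bar R\ge\omega_n/C$, along it we have $N\omega_n\to0$, hence $Nh^2\to0$ and $N\bar R\to0$. Fix an interior $x$ with distinct coordinates and a $y$ with $0<F(y|x)<1$. Lemma A.6 gives $\hat\lambda=O_p(N^{-1/2})$. Expanding $1/H_{\hat\lambda}=1-\hat\lambda^\top\psi+O(\|\hat\lambda\|^2)$ and using Lemma A.1(i), we get
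$$\sqrt N\{\widehat F(y|x)-F(y|x)\}=\frac1{g(x)\sqrt N}\sum_iK(U_i)\zeta_i+o_p(1).$$

Let $p=h^w$, so that $Np^2\to0$. Split the indices into blocks of length $\lfloor1/p\rfloor$, separated by gaps of length $\tau=\lceil(N/p^2)^{1/4}\rceil$. Since $\tau p\to0$, there are $(1+o(1))N$ blocks. The other $o(n)$ indices are negligible by Lemma A.1(i). Since $N/\tau^2\to0$, the Volkonskii-Rozanov inequality lets us treat the block sums as independent in the characteristic function.

Each block sum is centered and has bounded fourth moment, by Lemma A.1(ii). Covariances at lags $1,\dots,w-1$ vanish by separation, and those at larger lags sum to $o(p)$. So the variance of a block sum tends to
$$g(x)F(y|x)\{1-F(y|x)\}\int K^2>0.$$
Lyapunov's theorem gives a nondegenerate normal limit. By Fatou's lemma, $\liminf N\bar R>0$ along the subsequence, a contradiction. ∎

**Proof of Proposition 4.10.** Take $b=w$. On $\mathcal R$, the term $O(h)$ in the NW error equals $h\nabla_xF^\top\bar\psi/\bar K+O(h^2)$. Thus $\mathbb ER^{\rm NW}(x)\le C(h^4+1/N)$ there. Applying (A.7) on the complement, which has volume $O(h)$, proves the first claim.

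For an orthant $O$, let
$$v_O=|O\cap D(x)|,\qquad B_O=\sum_{U_i\in O}K(U_i),\qquad G_O=\sum_{U_i\in O}K(U_i)\zeta_i.$$
The set $O\cap D(x)$ contains its image under $u\mapsto u/2$, and $K\ge k(1/4)$ on that image. So $\mathbb EB_O\ge Nv_O/C$. By Lemma A.1(i),
$$\mathbb P(B_O<\mathbb EB_O/2)\le\frac C{Nv_O},\qquad\mathbb EG_O^2\le CNv_O.$$

If all $B_O>0$, the vectors $\sum_{U_i\in O}\psi(U_i)$ almost surely lie one in each open orthant. Then $0$ is interior to their convex hull, and the restricted program has a positive solution. The resulting weights are a convex combination of the vectors $(K(U_i)\mathbf 1(U_i\in O)/B_O)_i$. They also satisfy $\sum_i\widehat W_iU_i=0$. By Taylor's formula,
$$\Delta\le\max_O\frac{K(0)}{B_O},\qquad|\widehat F(y|x)-F(y|x)|\le\max_O\frac{|G_O|}{B_O}+Ch^2.$$
Hence, with $v=\min_Ov_O$, we have $\mathbb E\Delta(x)\le C/(Nv)$ and $\mathbb ER(x)\le Ch^4+C/(Nv)$.

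Finally, $Nv\ge C^{-1}n\prod_j\min(h,x_j,1-x_j)$. Points within $1/n$ of the boundary have total volume $O(1/n)$. Over the rest of the cube, $1/(Nv)$ integrates to at most $Cn^{-1}(h^{-1}+2\log n)^w$. This is $O(1/N)$ by Assumption 4.4. ∎

### A.6 Coverage

**Proof of Corollary 4.11.** Whp, $\widehat F$ has a jump larger than $1-\alpha$ at some point $y^*$. For $\beta=\widehat F(y^*|x)-(1-\alpha)\in(0,\alpha]$, both $\widehat Q_\beta$ and $\widehat Q_{1-\alpha+\beta}$ equal $y^*$. The shortest interval therefore has length zero. ∎

**Proof of Theorem 4.12.** The next residual is independent of the past, so the coverage probability is $\mathbb E\Pi(\tilde X_{n+1})$. Here $\Pi$ is simply the length of the interval. Condition on $\tilde X_{n+1}=x$. The first $n-w$ pairs $(\tilde X_i,\tilde Y_i)$ are independent of this query.

*Queries in $\mathcal R$.* The proofs of (A.7) and Lemma A.6 use only first and second moments of averages $N^{-1}\sum_if(U_i,\tilde Y_i)$ with bounded $f$. The last $w$ pairs change these averages by $O(1/N)$. The terms in $h$ are absent, because $g$ is constant and $F$ does not depend on $x$. So the conditional mean of $R(x)$ is $O(1/N)$. By (A.1), the conditional mean of $|\Pi(x)-(1-\alpha)|$ is $O(N^{-1/3})=O(h^{4/3})=o(\omega_n)$.

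*Queries outside $\mathcal R$.* These have probability $2h$. Each of the last $w$ windows contains $\hat\varepsilon_n$, which is independent of the query. So each lies in the support of the kernel with conditional probability at most $2h$. Observations outside that support affect neither feasibility nor the RNW weights. At a total cost of $O(h^2)$, we may therefore use only the first $n-w$ pairs and treat $x$ as fixed. For $w=1$, Lemma A.5 and (A.1) show that $[t_*h/L,h]$ contributes $O\{h(h+N^{-1/5})^{1/3}\}=o(\omega_n)$.

At almost every remaining rescaled query, the weights condense on one observation with some fraction $\kappa<1$. Thus $\widehat F$ is uniformly within $o_p(1)$ of
$$y\mapsto(1-\kappa)y+\kappa\mathbf 1(y^*\le y)$$
on $[0,1]$, for some random $y^*$. The quantile function of this law is continuous. It is constant on an interval of length $\kappa$ and has slope $1/(1-\kappa)$ elsewhere. Since it is Lipschitz, $\widehat Q_\beta$ is within $o_p(1)$ of it, uniformly over $\beta\in(0,1]$.

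The shortest interval maximizes the overlap of $[\beta,\beta+1-\alpha]$ with the constant piece, and the maximal overlap is $\min(\kappa,1-\alpha)$. Hence, in probability,
$$\Pi(x)\to\frac{(1-\alpha-\kappa)_+}{1-\kappa}=1-\alpha-\min\Big\{1-\alpha,\frac{\alpha\kappa}{1-\kappa}\Big\}.$$
Bounded convergence over the two layers gives the result for $w\ge2$. For $w=1$ we have $\kappa=(1-t)_+$, and
$$\int_0^1\min\Big\{1-\alpha,\frac{\alpha(1-t)}t\Big\}dt=\alpha(1-\alpha)+\alpha\int_\alpha^1\Big(\frac1t-1\Big)dt=\alpha\log\frac1\alpha.\qquad∎$$
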